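# The Landscape of Deterministic Optimal Control under Continuous Policies: When Dynamic Programming and One-shot Optimization Have the Same Local Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the sub-problems of dynamic programming (DP) are solved by local search, the resulting input need not be a local minimizer of the one-shot optimization over all inputs. For deterministic finite-horizon problems with $\mathcal C^2$ data and a compact action space, Kim, Ding, Bi, and Lavaei proved that it is one if the action space is convex, the policy is $\mathcal C^2$, and each Q-function has a positive definite Hessian in the action. We study policies that are merely continuous near their own trajectory. The induced input is then always stationary. It satisfies the second-order necessary condition on its face if the action space is a polytope, and on its active manifolds if these exist. It is a local minimizer whenever the stationary sets of the tail problems satisfy a topological non-branching condition. This condition follows from the hypotheses of the earlier theorem, from nonsingularity of the one-shot Hessian on active manifolds, or, for convex action spaces, from a twist inequality on the data. For a semialgebraic action space, a fixed initial state, and almost every linear perturbation of the input costs, the inputs induced by such policies are exactly the local minimizers of the one-shot problem.

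## I. Introduction

Dynamic programming (DP) replaces an optimal control problem by a backward sequence of smaller problems, one for each time and state [3]. If all of them are solved globally, the result also solves the one-shot problem, in which all inputs are optimized together. With nonlinear dynamics or nonconvex costs, both formulations are usually handled by local search. Either may then stop at a spurious solution, meaning a local solution that is not global.

Ding, Bi, and Lavaei [2] and Kim, Ding, Bi, and Lavaei [1] compared the two kinds of local solutions. By [1, Theorem 1], a locally minimum control policy of DP induces a local minimizer of the one-shot problem under three hypotheses: the action space is convex, the policy is $\mathcal C^2$ near its trajectory, and the Q-functions have positive definite Hessians in the action. A variant in [2] assumes that the radius of local optimality is bounded below over the states. Conversely, every strict local minimizer is induced by some locally minimum control policy [1, Theorem 3]. The two directions concern different classes of policies, since the policy in the converse need not be continuous. Moreover, the forward direction restricts derivatives of the *output* of DP, and already fails when input saturation puts a kink in the policy at a visited state.

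Related results use other assumptions. Bhandari and Russo [4] obtain global optimality for policy gradient methods from policy-iteration objectives without suboptimal stationary points. The envelope theorems of Milgrom and Segal [5] concern global optimizers. In bilevel optimization, branches of local minimizers have been studied under a Morse–Bott condition [6], and under strict complementarity with uniform second-order sufficiency [7]. We know of no result that removes the smoothness and definiteness hypotheses of [1] without assuming uniform local optimality. We therefore ask: *what does DP with local search compute if its policy is only known to be continuous?*

**Contribution and Outline.** We call an input sequence a *continuous DP solution* if it is induced by a locally minimum control policy that is continuous near its trajectory.

1. In Section II-B, we prove that every continuous DP solution is stationary. We also obtain second-order necessary conditions for polytopes and on active manifolds. The proofs never differentiate the policy.

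2. In Sections II-C and II-D, we prove the main result: an *unbranched* continuous DP solution is a local minimizer. This strictly extends [1, Theorem 1]. The inputs obtained in this way are exactly the *stable* local minimizers. Non-branching is automatic if the action space is convex, the drift has an invertible Jacobian, the input matrices do not depend on the state, and the input cost is separate with a positive definite Hessian. The state costs may be nonconvex.

3. In Section III, we treat semialgebraic action spaces, convex or not. For a fixed initial state and almost every linear perturbation of the input costs, continuous DP solutions and local minimizers coincide. If the action space is also convex and the data are $\mathcal C^\infty$, a version for stable local minimizers holds for all initial states at once.

Table I compares the statements.

*Table I. Assumptions and conclusions. The data are $\mathcal C^2$, the action space is compact, and $\mathcal D$ is the set of continuous DP solutions.*

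| Theorem | Action space | Further assumption | Conclusion |
|---|---|---|---|
| [1, Thm. 1] | convex | $\mathcal C^2$ policy, $\nabla_u^2Q_k^\pi\succ0$ | local minimizer |
| 1 | any | $u^*\in\mathcal D$ | stationary |
| 2 | polytope, or active manifolds | $u^*\in\mathcal D$ | second-order condition |
| 3, 4 | any | $u^*\in\mathcal D$ unbranched | stable local minimizer |
| 5 | any | stable local minimizer | $u^*\in\mathcal D$ |
| 6 | semialgebraic | generic cost, fixed $x_0$ | $\mathcal D$ = local minimizers |
| 7 | convex, semialgebraic | generic cost, $\mathcal C^\infty$ data | $\mathcal D$ = stable local minimizers, for all $x_0$ |

**Notation.** $B(z,r)$ and $\bar B(z,r)$ are the open and closed Euclidean balls, and $Df$ is the Jacobian of $f$. We write $u_{k:}=(u_k,\dots,u_{n-1})$. The regular normal cone $\mathcal N_A(a)$ consists of the vectors $\xi$ with $\xi^T(u-a)\le o(\|u-a\|)$ for $u\in A$ [8]. For convex $A$, it is the usual normal cone. Submanifolds are embedded and have no boundary.

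## II. Deterministic Problem

### A. Problem Formulation

Let $n\ge2$, and let $A\subseteq\mathbb R^M$ be nonempty and compact. The dynamics $f_k:\mathbb R^N\times\mathbb R^M\to\mathbb R^N$, the stage costs $c_k$, and the terminal cost $c_n$ are $\mathcal C^2$. Define the tail costs by $C_n=c_n$ and
$$C_k(x;u_{k:})=c_k(x,u_k)+C_{k+1}(f_k(x,u_k);u_{k+1:}).$$
Given $x_0$, the one-shot problem is to minimize $C(u)=C_0(x_0;u)$ over $u\in A^n$.

**Definition 1 (locally minimum control policy [1]).** For a policy $\pi=(\pi_0,\dots,\pi_{n-1})$ with $\pi_k:\mathbb R^N\to A$, set $J_n^\pi=c_n$ and
$$Q_k^\pi(x,u)=c_k(x,u)+J_{k+1}^\pi(f_k(x,u)),\qquad J_k^\pi(x)=Q_k^\pi(x,\pi_k(x)).$$
The policy is *locally minimum* if $\pi_k(x)$ is a local minimizer of $Q_k^\pi(x,\cdot)$ over $A$ for all $k$ and $x$.

For an input sequence $u^*\in A^n$ with states $x_0^*=x_0,x_1^*,\dots,x_n^*$, write
$$z_k^*=(x_k^*,u_{k:}^*),\qquad p_k=\nabla_xC_k(z_k^*),\qquad H_k=c_k+p_{k+1}^Tf_k .$$

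**Definition 2 (continuous DP solution).** The sequence $u^*$ is a *continuous DP solution* if some locally minimum policy satisfies $\pi_k(x_k^*)=u_k^*$ for all $k$, with $\pi_k$ continuous on a neighborhood of $x_k^*$ for $1\le k\le n-1$.

In this case $J_0^\pi(x_0)=C(u^*)$, so all correspondences below preserve spuriousness.

**Definition 3 (stationary sets).** Let $S_n=\mathbb R^N$ and, for $k<n$,
$$S_k=\{(x,u_{k:})\in\mathbb R^N\times A^{n-k}:\ -\nabla_{u_i}C_k(x;u_{k:})\in\mathcal N_A(u_i)\text{ for all } i\ge k\}.$$
The sequence $u^*$ is *stationary* if $z_0^*\in S_0$.

Every local minimizer of $C_k(x;\cdot)$ gives a point of $S_k$. The shift $\sigma_k(x,u_{k:})=(f_k(x,u_k),u_{k+1:})$ satisfies
$$\nabla_{u_i}C_k=(\nabla_{u_i}C_{k+1})\circ\sigma_k\qquad(i>k).\tag{1}$$
Hence it maps $S_k$ continuously into $S_{k+1}$, and $\sigma_k(z_k^*)=z_{k+1}^*$.

We also use the identifiable manifolds of [9], [10], stated here with regular normals.

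**Definition 4 (active manifolds).** Let $u^*$ be stationary. A $\mathcal C^2$ submanifold $\mathcal M_k\subseteq A$ through $u_k^*$ is *active* if $u\in\mathcal M_k$ whenever $u\in A$, $\xi\in\mathcal N_A(u)$, and $(u,\xi)$ is close enough to $(u_k^*,-\nabla_{u_k}C(u^*))$. If one exists for every $k$, choose $\mathcal C^2$ local parameterizations $\psi_k$ with $\psi_k(0)=u_k^*$ and put
$$\hat C_k(x;s_{k:})=C_k(x;\psi_k(s_k),\dots,\psi_{n-1}(s_{n-1})).$$
The *reduced Hessian* is $\Lambda=\nabla_s^2\hat C_0(x_0;0)$. We call $u^*$ *nondegenerate* if it has active manifolds and $\Lambda$ is nonsingular.

At an interior point, one can take $\mathcal M_k=\operatorname{int}A$ and $\Lambda=\nabla^2C(u^*)$. For every submanifold $\mathcal M\subseteq A$, the definition of the normal cone gives
$$\mathcal N_A(u)\perp T_u\mathcal M\qquad(u\in\mathcal M).\tag{2}$$

### B. Stationary points: From DP to one-shot optimization

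The usual envelope argument compares the action chosen at one state with the action chosen at another [5]. For local minimizers, this comparison can fail between arbitrarily close states. We show that it holds on each of countably many pieces, and that this is enough. Part 2 of the next lemma is a standard type of real-variable argument.

**Lemma 1.** Let $I$ be an interval.

1. Let $K\subseteq\mathbb R^M$, and let $h(t)$ be a local minimizer of $\gamma(t,\cdot)$ over $K$ for each $t\in I$. Then $I$ is a countable union of sets $E$ such that $\gamma(t,h(t))\le\gamma(t,h(s))$ for all $s,t\in E$.
2. If a continuous function $\phi:I\to\mathbb R$ is nonincreasing on each member of a countable cover of $I$, then it is nonincreasing on $I$.

*Proof.* For each open ball $O$ with rational center and radius, let $E_O$ be the set of $t$ such that $h(t)\in O$ and $h(t)$ minimizes $\gamma(t,\cdot)$ over $K\cap O$. These sets prove part 1.

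For part 2, suppose that $a<b$ and $\phi(a)<\phi(b)$. For $y\in(\phi(a),\phi(b))$, let $t(y)$ be the first point of $[a,b]$ at which $\phi=y$. By the intermediate value theorem, $t(y)$ is strictly increasing in $y$. Two of these uncountably many points lie in the same member of the cover, which is a contradiction. ∎

**Lemma 2.** Let $X\subseteq\mathbb R^N$ be open, let $h:X\to A$ be continuous, and let $g$ be $\mathcal C^1$ near the graph of $h$. If $h(x)$ is a local minimizer of $g(x,\cdot)$ over $A$ for all $x\in X$, then $V(x)=g(x,h(x))$ is $\mathcal C^1$ and $\nabla V(x)=\nabla_xg(x,h(x))$.

*Proof.* Fix $x\in X$, a direction $d$, and $\epsilon>0$. Put $y_t=x+td$ and $\lambda=\nabla_xg(x,h(x))^Td$. On a small interval $I$ around $0$,
$$|\nabla_xg(y_t,h(y_s))^Td-\lambda|\le\epsilon\qquad(s,t\in I).$$
Apply Lemma 1(1) to $\gamma(t,u)=g(y_t,u)$ and $K=\{h(y_t):t\in I\}$. For $s<t$ in the same piece,
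$$g(y_t,h(y_t))-g(y_s,h(y_t))\le V(y_t)-V(y_s)\le g(y_t,h(y_s))-g(y_s,h(y_s)).$$
By the mean value theorem, the continuous functions $V(y_t)-(\lambda+\epsilon)t$ and $(\lambda-\epsilon)t-V(y_t)$ are nonincreasing on each piece. By Lemma 1(2), they are nonincreasing on $I$. Since $\epsilon$ is arbitrary, $t\mapsto V(y_t)$ has derivative $\lambda$ at $0$. Thus the partial derivatives of $V$ exist, have the stated values, and are continuous. ∎

Let $U_k(x)$ denote the input sequence that $\pi$ generates from state $x$ at time $k$.

**Theorem 1.** Every continuous DP solution $u^*$ is stationary. Moreover, let $\pi$ be as in Definition 2 and let $1\le k\le n$. Near $x_k^*$, the map $U_k$ is continuous, $J_k^\pi$ is $\mathcal C^1$, and
$$(x,U_k(x))\in S_k,\qquad\nabla J_k^\pi(x)=\nabla_xC_k(x;U_k(x)).\tag{3}$$

*Proof.* The claims are trivial for $k=n$. Let $0\le k<n$ and assume them for $k+1$. Then $Q_k^\pi$ is $\mathcal C^1$ near $(x_k^*,u_k^*)$. Take $x$ near $x_k^*$, with $x=x_0$ if $k=0$. The state $f_k(x,\pi_k(x))$ is near $x_{k+1}^*$, so the chain rule and (3) at time $k+1$ give
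$$\nabla Q_k^\pi(x,\pi_k(x))=\nabla_{(x,u_k)}C_k(x;U_k(x)).\tag{4}$$
Local minimality of $\pi_k(x)$ now gives the condition defining $S_k$ for $i=k$, and (1) gives it for $i>k$. For $k=0$, this is the stationarity of $u^*$. For $k\ge1$, the map $U_k$ is continuous by composition, and the remaining claims follow from (4) and Lemma 2 with $g=Q_k^\pi$. ∎

For locally minimum policies, this strengthens [1, Theorem 2], which needs a $\mathcal C^1$ policy that is interior or has zero Jacobian along the trajectory. We next obtain second-order information, although $J_k^\pi$ may have no second derivative.

**Theorem 2.** Let $u^*$ be a continuous DP solution.

1. If $A$ is a polytope, then $w^T\nabla^2C(u^*)w\ge0$ for every $w$ parallel to the smallest face of $A^n$ containing $u^*$.
2. If $u^*$ has active manifolds, then $\Lambda\succeq0$. In particular, $\nabla^2C(u^*)\succeq0$ if $u^*$ is interior.

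*Proof.* Call $w=(w_0,\dots,w_{n-1})$ *free* if there is $r>0$ such that $u+tw_k\in A$ for all $k$, all $u\in A\cap B(u_k^*,r)$, and all $|t|<r$. We first prove that $w^T\nabla^2C(u^*)w\ge0$ for every free $w$.

Put $d_0=0$, $e_k=(d_k,w_k)$, and $d_{k+1}=Df_k(x_k^*,u_k^*)e_k$. Let $q_k$ be the second derivative of $C_k$ at $z_k^*$ in the direction $(d_k,w_{k:})$. By the chain rule,
$$q_k=e_k^T\nabla^2H_k(x_k^*,u_k^*)e_k+q_{k+1},\qquad q_0=w^T\nabla^2C(u^*)w.\tag{5}$$
For a $\mathcal C^1$ map $\phi$, write $R\phi(z,e,\tau)=\phi(z+\tau e)-\phi(z)-\tau D\phi(z)e$. For scalar $\phi$, set
$$\Delta\phi(z;e)=\limsup_{z'\to z,\ e'\to e,\ 0\ne\tau\to0}\frac{2R\phi(z',e',\tau)}{\tau^2}.$$
We show by backward induction that $\Delta J_k^\pi(x_k^*;d_k)\le q_k$ for $k\ge1$. This is an equality for $k=n$. Assume it for $k+1$.

*Step 1: the Q-function, for $k\ge0$.* Put $y'=f_k(z')$ and $b'=(f_k(z'+\tau e')-y')/\tau$. Then
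$$RQ_k^\pi(z',e',\tau)=Rc_k(z',e',\tau)+\nabla J_{k+1}^\pi(y')^TRf_k(z',e',\tau)+RJ_{k+1}^\pi(y',b',\tau).$$
As $z'\to(x_k^*,u_k^*)$, $e'\to e_k$, and $\tau\to0$, we have $b'\to d_{k+1}$. Theorem 1 gives $\nabla J_{k+1}^\pi(y')\to p_{k+1}$. Hence (5) yields
$$\Delta Q_k^\pi((x_k^*,u_k^*);e_k)\le q_k.\tag{6}$$

*Step 2: the cost-to-go, for $k\ge1$.* Fix $\lambda>q_k$. For $x'\in B(x_k^*,\delta)$, $d'\in B(d_k,\delta)$, and $|t|\le\delta$, write
$$y_t=x'+td',\qquad a_t=\pi_k(y_t),\qquad j(t)=J_k^\pi(y_t).$$
By freeness, (6), and continuity of $\pi_k$, we can choose $\delta>0$ so that, for all such $x',d'$, all $|s|\le\delta$, and all $|\tau|\le2\delta$,
$$a_s+\tau w_k\in A,\qquad RQ_k^\pi((y_s,a_s),(d',w_k),\tau)\le\tfrac\lambda2\tau^2.$$
Local minimality gives $\nabla_uQ_k^\pi(y_s,a_s)^Tw_k=0$, and Lemma 2 gives $\nabla_xQ_k^\pi(y_s,a_s)^Td'=j'(s)$.

The point $h(t)=a_t-tw_k$ is a local minimizer of $v\mapsto Q_k^\pi(y_t,v+tw_k)$ over $K=h([-\delta,\delta])$, because $K+tw_k\subseteq A$. For $s,t$ in the same piece from Lemma 1(1), we therefore have
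$$j(t)\le Q_k^\pi(y_t,a_s+(t-s)w_k)\le j(s)+(t-s)j'(s)+\tfrac\lambda2(t-s)^2.$$
Exchanging $s$ and $t$ and adding shows that $j'(t)-\lambda t$ is nonincreasing on each piece. This function is continuous, so it is nonincreasing on $[-\delta,\delta]$ by Lemma 1(2). Consequently $j(\tau)-j(0)-\tau j'(0)\le\lambda\tau^2/2$ for $|\tau|\le\delta$, and $\Delta J_k^\pi(x_k^*;d_k)\le\lambda$. Letting $\lambda\downarrow q_k$ completes the induction.

*Step 3: conclusion.* The function $\tau\mapsto Q_0^\pi(x_0,u_0^*+\tau w_0)$ has a local minimum at $0$. Thus the left side of (6) is nonnegative for $k=0$, and $q_0\ge0$.

In a polytope, directions parallel to the smallest face preserve the inequalities that are tight at $u^*$, while the others have slack. These directions are free, which proves part 1.

For part 2, (1), (3), and Definition 4 show that $\pi_k(x)\in\mathcal M_k$ for $k\ge1$ and $x$ near $x_k^*$. Replace the data by $f_k(x,\psi_k(s))$ and $c_k(x,\psi_k(s))$, and the policy by $\psi_k^{-1}\circ\pi_k$. Near the trajectory, this preserves continuity, local minimality, and the functions $J_k^\pi$ for $k\ge1$. Every direction in $s$ is now free. Steps 1–3 are local, so they apply to the new problem and give $\Lambda\succeq0$. ∎

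**Remark 1.** Suppose that every non-global stationary point has active manifolds and a reduced Hessian with a negative eigenvalue. By Theorems 1 and 2, every continuous DP solution is then globally optimal. This includes problems with non-isolated global minimizers.

### C. Local minimizers: From DP to one-shot optimization

By (3), a continuous policy places an $N$-dimensional graph inside $S_k$. The next condition leaves no room for other stationary points near that graph. It does not refer to any policy.

**Definition 5 (unbranched point).** A stationary $u^*$ is *unbranched* if, for each $1\le k\le n-1$, there are a neighborhood $W$ of $z_k^*$ in $S_k$, an integer $\ell\ge0$, and a continuous injection $\iota:W\times\mathbb R^\ell\to\mathbb R^{N+\ell}$.

This holds with $\ell=0$ if $S_k$ is locally contained in an $N$-dimensional topological manifold. The factor $\mathbb R^\ell$ is needed only in Theorem 7.

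**Definition 6 (stable local minimizer).** A local minimizer $u^*$ of the one-shot problem is *stable* if, for each $1\le k\le n-1$, the projection $(x,u_{k:})\mapsto x$ is injective on a neighborhood of $z_k^*$ in $S_k$.

The name is explained by the following version of the classical persistence of local minimizers [11].

**Lemma 3.** Suppose that $u_{k:}^*$ is a local minimizer of $C_k(x_k^*;\cdot)$ and that the projection to $x$ is injective near $z_k^*$ in $S_k$. Then there are $\rho,\delta>0$ such that, for every $x\in B(x_k^*,\delta)$, the tail problem from $x$ has exactly one stationary point $\bar U_k(x)$ in $K=\bar B(u_{k:}^*,\rho)\cap A^{n-k}$. This point minimizes $C_k(x;\cdot)$ over $K$ and depends continuously on $x$.

*Proof.* Choose $\rho$ so that $u_{k:}^*$ minimizes $C_k(x_k^*;\cdot)$ among feasible points within distance $2\rho$, and so that injectivity holds in $B(x_k^*,2\rho)\times B(u_{k:}^*,2\rho)$. A feasible point at distance exactly $\rho$ with the same cost would be a local minimizer, and hence a second stationary point. Therefore, at $x=x_k^*$,
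$$C_k(x;u_{k:})>C_k(x;u_{k:}^*)\quad\text{for all feasible }u_{k:}\text{ with }\|u_{k:}-u_{k:}^*\|=\rho.$$
By compactness, this remains true for $x\in B(x_k^*,\delta)$ with some $0<\delta\le\rho$. Every minimizer over $K$ then lies in the open ball and is stationary. By injectivity, it is the only stationary point in $K$. Finally, the unique minimizer of a jointly continuous function over a fixed compact set is continuous in the parameter. ∎

We use Brouwer's invariance of domain: a continuous injection from an open subset of $\mathbb R^m$ into $\mathbb R^m$ has an open image.

**Theorem 3.** Every unbranched (spurious) continuous DP solution is a stable (spurious) local minimizer of the one-shot problem.

*Proof.* Let $\pi$ be as in Definition 2. Fix $1\le k\le n-1$, and take $W$ and $\iota$ from Definition 5. By Theorem 1, $(x,U_k(x))\in W$ for all $x$ in an open neighborhood $X$ of $x_k^*$. The map
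$$X\times\mathbb R^\ell\to\mathbb R^{N+\ell},\qquad(x,t)\mapsto\iota((x,U_k(x)),t),$$
is continuous and injective, so its image $O$ is open. Thus $\{z\in W:\iota(z,0)\in O\}$ is a neighborhood of $z_k^*$ in $S_k$. Since $\iota$ is injective, each of its points has the form $(x,U_k(x))$. The projection to $x$ is therefore injective near $z_k^*$ in $S_k$.

We now prove, for $k=n,\dots,1$, that
$$C_k(x;u_{k:})\ge J_k^\pi(x)\quad\text{for all feasible }(x,u_{k:})\text{ near }z_k^*.\tag{7}$$
This is an equality for $k=n$. If it holds for $k+1$, then every feasible $u_{k:}$ near $u_{k:}^*$ satisfies
$$C_k(x_k^*;u_{k:})\ge Q_k^\pi(x_k^*,u_k)\ge Q_k^\pi(x_k^*,u_k^*)=C_k(z_k^*).\tag{8}$$
For $k\ge1$, Lemma 3 now applies. For $x$ near $x_k^*$, the sequence $U_k(x)$ is stationary and close to $u_{k:}^*$, so it equals $\bar U_k(x)$. Hence $J_k^\pi(x)$ is the minimum of $C_k(x;\cdot)$ over $K$, which gives (7).

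Finally, (8) with $k=0$ shows that $u^*$ is a local minimizer. It is stable by the first paragraph. ∎

**Theorem 4.** A stationary point $u^*$ is unbranched under any one of the following conditions.

**(a) Local convexity.** $A$ is convex, $u^*$ is a continuous DP solution with policy $\pi$, and for each $1\le k\le n-1$ there is a ball around $u_k^*$ on which $Q_k^\pi(x,\cdot)$ is strictly convex for all $x$ near $x_k^*$.

**(b) Twist.** $A$ is convex and, for $1\le k\le n-1$, with derivatives evaluated at $(x_k^*,u_k^*)$,
$$w^T\big(\nabla^2_{ux}H_k\,d+\nabla^2_{uu}H_k\,w\big)>0\quad\text{for all nonzero }(d,w)\in\ker Df_k.\tag{9}$$

**(c) Rank.** $u^*$ has active manifolds, and the Jacobian of $\nabla_s\hat C_1$ with respect to $(x,s)$ has full row rank at $(x_1^*,0)$. This holds whenever $u^*$ is nondegenerate.

*Proof.* (a) We show by backward induction that, near $z_k^*$, the set $S_k$ lies in the graph of $U_k$. This is trivial for $k=n$. Let $(x,u_{k:})\in S_k$ be near $z_k^*$. By (1) and induction, $u_{k+1:}=U_{k+1}(f_k(x,u_k))$. Then (3) gives $\nabla_uQ_k^\pi(x,u_k)=\nabla_{u_k}C_k(x;u_{k:})$. Thus $u_k$ and $\pi_k(x)$ are stationary points of the same strictly convex function on a convex set, and they coincide. The projection to $x$ serves as $\iota$.

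(b) It suffices to show that $\sigma_k$ is injective near $z_k^*$ in $S_k$ for each $k\ge1$. The composition $\sigma_{n-1}\circ\dots\circ\sigma_k$ then injects a neighborhood of $z_k^*$ into $S_n=\mathbb R^N$.

Otherwise, there are points $z^i\ne\tilde z^i$ in $S_k$, both converging to $z_k^*$, with $\sigma_k(z^i)=\sigma_k(\tilde z^i)$. They differ only in their first two blocks, $(x^i,a^i)$ and $(\tilde x^i,\tilde a^i)$, at which $f_k$ takes the same value. Along a subsequence, the normalized differences of these blocks converge to a unit vector $(d,w)\in\ker Df_k$.

Put $p^i=\nabla_xC_{k+1}(\sigma_k(z^i))$ and $H^i=c_k+(p^i)^Tf_k$, so that $p^i\to p_{k+1}$. Stationarity and monotonicity of $\mathcal N_A$ give
$$(a^i-\tilde a^i)^T\big(\nabla_uH^i(x^i,a^i)-\nabla_uH^i(\tilde x^i,\tilde a^i)\big)\le0.$$
Dividing by $\|z^i-\tilde z^i\|^2$ and passing to the limit contradicts (9).

(c) Put $\Gamma_k=\nabla_s\hat C_k$. As in (1), the blocks of $\Gamma_k$ with index $i>k$ form the composition of $\Gamma_{k+1}$ with the shift. Hence surjectivity of $D\Gamma_k(x_k^*,0)$ implies surjectivity of $D\Gamma_{k+1}(x_{k+1}^*,0)$. Taking $k=0$ shows that nondegeneracy implies (c).

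Under (c), the set $\Gamma_k^{-1}(0)$ is therefore an $N$-dimensional $\mathcal C^1$ manifold near $(x_k^*,0)$ for every $k\ge1$. Points of $S_k$ near $z_k^*$ have $u_i\in\mathcal M_i$ for all $i\ge k$. By (2), their coordinates $(x,s_{k:})$ lie in $\Gamma_k^{-1}(0)$. A chart of this manifold provides $\iota$. ∎

**Remark 2.** The hypotheses of [1, Theorem 1] make each $Q_k^\pi$ a $\mathcal C^2$ function with $\nabla_u^2Q_k^\pi\succ0$ near $(x_k^*,u_k^*)$. They imply (a), so Theorem 3 contains that result. Conditions (b) and (c) involve neither the policy nor its Q-functions, and (c) does not need convexity. Uniform local optimality, which is assumed in [2], is derived near the trajectory in (7).

**Remark 3.** Topological arguments for the stability of stationary solutions were used by Kojima [12]. The rank condition in (c) is the one defining a nondegenerate phase function [13]. Case (b) is a relative of the Weierstrass theory of fields of extremals, which is used for invariant Lagrangian graphs of twist maps in [14]. Here Lemma 2 supplies the gradient structure from local minimality and continuity alone.

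### D. Local minimizers: From one-shot optimization to DP

**Theorem 5.** Every stable (spurious) local minimizer, strict or not, is a (spurious) continuous DP solution.

*Proof.* Each tail $u_{k:}^*$ is a local minimizer of $C_k(x_k^*;\cdot)$. For $1\le k\le n-1$, take $\bar U_k$ from Lemma 3, let $h_k$ be its first block, and put $V_k(x)=C_k(x;\bar U_k(x))$. Let $V_n=c_n$, with $\bar U_n$ empty. We construct $\pi_k$ backward so that $J_k^\pi$ is lower semicontinuous and equals $V_k$ near $x_k^*$. The extension away from the trajectory follows [1, Theorem 3].

Assume that this has been done for $k+1$, where $k\ge1$. For $(x,u)\in\mathbb R^N\times A$ near $(x_k^*,u_k^*)$, Lemma 3 gives
$$Q_k^\pi(x,u)=C_k\big(x;u,\bar U_{k+1}(f_k(x,u))\big)\ge V_k(x).$$
Equality holds at $u=h_k(x)$. Indeed, the remaining blocks of $\bar U_k(x)$ are stationary for the next tail problem by (1), so they equal $\bar U_{k+1}(f_k(x,h_k(x)))$ by uniqueness. Thus $h_k(x)$ is a local minimizer of $Q_k^\pi(x,\cdot)$ for all $x$ in a small open ball $X_k$ around $x_k^*$.

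Set $\pi_k=h_k$ on $X_k$. Elsewhere, let $\pi_k(x)$ be a global minimizer of the lower semicontinuous function $Q_k^\pi(x,\cdot)$ over $A$. Since $Q_k^\pi$ is jointly lower semicontinuous and $A$ is compact, $G(x)=\min_{u\in A}Q_k^\pi(x,u)$ is lower semicontinuous. We have $J_k^\pi\ge G$ everywhere, with equality outside $X_k$, and $J_k^\pi=V_k$ is continuous on $X_k$. Hence $J_k^\pi$ is lower semicontinuous, which completes the induction.

Finally, for $u\in A$ near $u_0^*$,
$$Q_0^\pi(x_0,u)=C\big(u,\bar U_1(f_0(x_0,u))\big)\ge C(u^*)=Q_0^\pi(x_0,u_0^*).$$
Set $\pi_0(x_0)=u_0^*$, and use global minimizers at all other states. ∎

**Corollary 1.** An input sequence is a stable local minimizer if and only if it is an unbranched continuous DP solution. In particular, suppose that $A$ is convex and, for $1\le k\le n-1$,
$$f_k(x,u)=F_k(x)+B_ku,\qquad c_k(x,u)=g_k(x)+r_k(u),$$
where $DF_k$ is everywhere invertible and $\nabla^2r_k\succ0$ on $A$. Then, for every $x_0$, the continuous DP solutions are exactly the stable local minimizers.

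*Proof.* A stable local minimizer is unbranched, with $\iota$ the projection to $x$. The first claim thus follows from Theorems 3 and 5. For the second, every nonzero $(d,w)\in\ker Df_k$ has $w\ne0$, and the left side of (9) equals $w^T\nabla^2r_kw>0$. Theorems 1 and 4(b) show that every continuous DP solution is unbranched. ∎

**Corollary 2.** A nondegenerate stationary point is a local minimizer if and only if it is a continuous DP solution.

*Proof.* One direction follows from Theorems 3 and 4(c). At a nondegenerate local minimizer, $\Lambda\succ0$, so its principal blocks $\nabla_s^2\hat C_k(x_k^*;0)$ are positive definite. By the implicit function theorem, $\Gamma_k^{-1}(0)$ is locally a graph over $x$. It locally contains $S_k$, as shown in the proof of Theorem 4(c). The minimizer is therefore stable, and Theorem 5 applies. ∎

### E. Examples

In all examples, $n=2$, $N=M=1$, and $A=[-1,1]$.

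*Example 1 (a spurious solution beyond the earlier theorem).* Let $x_0=1$, $f_0=f_1=x+u$, and
$$c_0=\tfrac12u^2,\qquad c_1=2x-3x^2+\tfrac12u^2,\qquad c_2(y)=\tfrac14y^4-\tfrac12y^2.$$
With $y=x+u$, we have $Q_1^\pi=2x-\frac52x^2-xy+\frac14y^4$, which is strictly convex in $u$. Near $x=0$, every locally minimum policy therefore satisfies
$$\pi_1(x)=x^{1/3}-x,\qquad J_1^\pi(x)=2x-\tfrac52x^2-\tfrac34|x|^{4/3}.$$
Since $\partial_uQ_0^\pi(1,-1)=1>0$, the input $(-1,0)$ is a continuous DP solution. Corollary 1 shows that it is a local minimizer. It is spurious, because $C(-1,0)=\frac12>-\frac54=C(0,0)$. No policy inducing it satisfies the hypotheses of [1, Theorem 1], since $\pi_1$ is not Lipschitz near $0$ and $\nabla_u^2Q_1^\pi(0,0)=0$.

*Example 2 (non-branching cannot be omitted).* Let $f_0=u$, $f_1=c_0=c_2=0$, and
$$c_1(x,u)=x^2+x^2u^2-3xu^4+u^8.$$
For every $x$, the point $u=0$ is a strict local minimizer of $c_1(x,\cdot)$. The zero policy has $J_1^\pi(x)=x^2$ and is locally minimum. However, $C(t^4,t)=t^{10}-t^8<0$ for $0<|t|<1$, so $(0,0)$ is not a local minimizer. A similar failure appears in [1, Example 2], where the one-shot Hessian vanishes. Here it is $\operatorname{diag}(2,0)$, so Corollary 2 already fails with one zero eigenvalue and a constant policy.

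*Example 3 (continuity only at the visited states is not enough).* Let $\beta(y)=y^6\sin^2(1/y)$ with $\beta(0)=0$, which is a nonnegative $\mathcal C^2$ function. Take
$$f_0=u,\quad f_1=x+u,\quad c_0=0,\quad c_1=\tfrac12(u^2-x^2),\quad c_2(y)=\beta(y)-\tfrac12y^2.$$
This system belongs to the class in Corollary 1, and $Q_1^\pi=\beta(y)-xy$ with $y=x+u$.

Let $y_1>y_2>\cdots$ be the positive zeros of $\beta$. Each $\pm y_j$ is a strict local minimizer of $\beta$. Hence there are numbers $\frac12>\delta_1>\delta_2>\cdots$ tending to $0$ such that, for $|x|\le\delta_j$, the function $\beta(y)-xy$ has a local minimizer within $y_j/2$ of each of $\pm y_j$. For $\delta_{j+1}<|x|\le\delta_j$, choose the one whose sign is opposite to that of $x$, and put $\pi_1(x)=y-x\in A$. Put $\pi_1(0)=0$, and use global minimizers for $|x|>\delta_1$.

Then $\pi_1$ is continuous at $0$, and $J_1^\pi\ge0=J_1^\pi(0)$ near $0$. With $\pi_0\equiv0$, we obtain a locally minimum policy inducing $(0,0)$. This point is a nondegenerate saddle of $C=\beta(u_0+u_1)-u_0(u_0+u_1)$. Theorems 2 and 3 thus fail if continuity is assumed only at $x_k^*$.

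## III. Deterministic Problem under a Generic Cost

### A. Problem Formulation

Assume now that the compact set $A$ is semialgebraic. For $v=(v_0,\dots,v_{n-1})\in\mathbb R^{nM}$, let $(\mathrm P_v)$ be the problem with stage costs $c_k(x,u)+v_k^Tu$. In this section, $C$ and $C_k$ denote the unperturbed costs, and "almost every" refers to Lebesgue measure. We use three classical facts.

- **Semialgebraic sets** [15]. Every semialgebraic set has a finite Whitney stratification by smooth semialgebraic manifolds. If $G$ is nonempty and semialgebraic, then $\dim(\bar G\setminus G)<\dim G$.
- **Sard's theorem.** The critical values of a $\mathcal C^r$ map from an $m$-dimensional manifold to $\mathbb R^\ell$ form a null set if $r\ge\max\{1,m-\ell+1\}$.
- **Thom's first isotopy lemma** [16]. Let $Y$ be a closed Whitney stratified subset of a smooth manifold. If a smooth map from that manifold to another is proper on $Y$ and is a submersion on each stratum, then its restriction to $Y$ is a locally trivial topological fibration.

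### B. A fixed initial state

**Theorem 6.** Let $A$ be compact and semialgebraic, let the data be $\mathcal C^2$, and fix $x_0$. For almost every $v$, the continuous DP solutions of $(\mathrm P_v)$ are exactly the local minimizers of its one-shot problem.

*Proof.* By Theorem 1 and Corollary 2, it suffices to show that all stationary points are nondegenerate for almost every $v$. Genericity of this kind is known for nonlinear programs [17] and semialgebraic objectives [10]. We give the argument for our setting.

Partition $A$ into finitely many smooth semialgebraic manifolds $A_j$. Their normal bundles
$$G_j=\{(u,\xi):u\in A_j,\ \xi\perp T_uA_j\}$$
are disjoint semialgebraic manifolds of dimension $M$. By (2), they cover the graph of $\mathcal N_A$. The set $Z=\bigcup_j(\bar G_j\setminus G_j)$ has dimension less than $M$. A pair in $G_j\setminus Z$ lies outside the closure of every other $G_i$, so all nearby pairs in the graph of $\mathcal N_A$ have their base point in $A_j$.

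Consider the $\mathcal C^1$ map $\Phi(u,\xi)=-\nabla C(u)-\xi$ on each of the finitely many products $G=G_{j_0}\times\dots\times G_{j_{n-1}}$. Each product has dimension $nM$, so the critical values form a null set. The points of $G$ with a factor in $Z$ form a semialgebraic set of dimension less than $nM$, so their image is also null. Take $v$ outside all these null sets.

Let $u^*$ be stationary for $(\mathrm P_v)$, and put $\xi^*=-\nabla C(u^*)-v$. Then $(u^*,\xi^*)$ lies in some $G$ and is mapped to $v$. It has no factor in $Z$, so the manifolds $A_{j_k}$ are active. Let $\psi$ be the product of their local parameterizations. Along any smooth curve $(\psi(s(t)),\xi(t))$ in $G$ starting at $(u^*,\xi^*)$, with image $v(t)$ under $\Phi$,
$$D\psi(s(t))^T\big(\nabla C(\psi(s(t)))+v(t)\big)=0.$$
Differentiation at $t=0$ gives $\Lambda\dot s+D\psi(0)^T\dot v=0$, where $\Lambda$ is the reduced Hessian for $(\mathrm P_v)$. Since $v$ is a regular value, $\dot v$ can be any vector. Since $D\psi(0)^T$ is surjective, so is the square matrix $\Lambda$. ∎

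**Remark 4.** For these $v$, the two formulations have the same spurious solutions. In particular, all continuous DP solutions are globally optimal if and only if the one-shot problem has no spurious local minimizer.

### C. All initial states

Degenerate stationary points may reappear as $x_0$ varies. For smooth data and convex $A$, branching can still be excluded.

**Theorem 7.** Let $A$ be compact, convex, and semialgebraic, and let the data be $\mathcal C^\infty$. For almost every $v$, the following holds simultaneously for all $x_0\in\mathbb R^N$: the continuous DP solutions of $(\mathrm P_v)$ are exactly its stable local minimizers.

*Proof.* Fix $1\le k\le n-1$, put $\ell=(n-k)M$, and let
$$Y=\{(x,u,\xi):x\in\mathbb R^N,\ u\in A^{n-k},\ \xi\in\mathcal N_{A^{n-k}}(u)\}.$$
This set is closed and semialgebraic. Minty's map $(x,u,\xi)\mapsto(x,u+\xi)$ injects it continuously into $\mathbb R^{N+\ell}$, because $u$ is the projection of $u+\xi$ onto $A^{n-k}$. Define $\Phi(x,u,\xi)=-\nabla_uC_k(x;u)-\xi$. The stationary set $S_k$ of $(\mathrm P_v)$ is homeomorphic to $Y\cap\Phi^{-1}(v_{k:})$.

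For each integer $m\ge1$, choose a finite Whitney stratification of the compact set $Y_m=Y\cap\bar B(0,m)$. Call a point critical if $D\Phi$ is not surjective on the tangent space of its stratum. By Whitney's condition (a), this tangent space is contained in every limit of tangent spaces along a sequence converging to the point. Hence the critical set is closed. Its image is compact, and is null by Sard's theorem. Take $v$ such that $v_{k:}$ avoids these images for all $k$ and $m$.

Over a small open ball $O$ around $v_{k:}$, the map $\Phi$ is proper on $Y_m$ and is a submersion on each stratum. After shrinking $O$, the isotopy lemma gives a homeomorphism
$$\big(Y_m\cap\Phi^{-1}(v_{k:})\big)\times O\ \cong\ Y_m\cap\Phi^{-1}(O).$$
The right side injects continuously into $\mathbb R^{N+\ell}$, and $O$ is homeomorphic to $\mathbb R^\ell$. For large $m$, the first factor on the left is a neighborhood of any given point of $Y\cap\Phi^{-1}(v_{k:})$. Thus every stationary point of $(\mathrm P_v)$, for every $x_0$, is unbranched. Theorem 1 and Corollary 1 finish the proof. ∎

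*Example 4 (generic costs do not remove the need for continuity).* Let $n=2$, $N=1$, $A=[-1,1]$, $f_0=u$, $f_1=c_0=c_2=0$, and $c_1=-xu-u^2$. Take any $v$ with $|v_0|,|v_1|<\frac12$. For $|x-v_1|<2$, both $u=\pm1$ are local minimizers of $Q_1^\pi(x,\cdot)$. Choose one with the larger cost there, and a global minimizer elsewhere. Then $J_1^\pi(x)=|x-v_1|-1$ on $A$, so $\pi_0\equiv v_1$ completes a locally minimum policy.

At the induced input, $u_0=v_1$ is interior, but the one-shot cost has derivative $v_0-u_1\ne0$ in $u_0$. The input is therefore not stationary, although the cost-to-go is Lipschitz near the trajectory.

## IV. Conclusion

For deterministic finite-horizon problems, continuity of a locally minimum policy near its trajectory yields stationarity, as well as second-order necessary conditions on polytope faces and active manifolds. At unbranched points it yields local minimality, which extends [1, Theorem 1] to nonsmooth policies, degenerate Q-functions, and nonconvex action spaces. For semialgebraic action spaces, a fixed initial state, and generic linear input costs, continuous DP solutions and one-shot local minimizers coincide.

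We have not characterized which branched stationary points are continuous DP solutions. The parameterized and stochastic formulations of [1] are also outside the scope of these results.
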